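\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Rnec}{R_{\textnormal{nec}}}
\newcommand{\Rvar}{R_{\textnormal{var}}}
\newcommand{\Rc}{R_{\textnormal{c}}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exmp}{Example}

\title{The price of parametric uncertainty in stabilization\\ with variable-length codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stabilization, over a noiseless digital channel, of autoregressive plants whose coefficients vary arbitrarily in time within intervals of radii $\epsilon_i$. Stabilization requires $\epsilon:=\sum_i\epsilon_i<1$, and the data rate found by Okano and Ishii for scalar plants diverges as $\epsilon\to1$. We show that this divergence disappears when the length of a codeword may depend on the message. All causal encoders and controllers are admitted. The rate is the growth rate of the number of message strings, which is within one bit of the optimal worst-case average length of prefix-free codewords. For a scalar plant with nominal pole of modulus $a\geq1$ and $0<\epsilon<1$, the minimum rate is exactly
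\[
 \sup_{t>1}\frac{1}{t-1}\log_2\frac{(a+\epsilon)^t-(a-\epsilon)^t}{2},
\]
so uncertainty costs less than $\log_2e\approx1.44$ bits. For every plant of any order with $0<\epsilon<1$ and nominal characteristic polynomial $P$, the minimum rate is within six bits of $\frac{1}{4\pi}\int_{-\pi}^{\pi}\log_2(|P(e^{\mathrm{i}\theta})|^2+\epsilon^2)\,d\theta$. If all nominal poles are unstable, the cost of uncertainty tends to exactly $\log_2e$ as $\epsilon\to1$ and $\min_{|z|=1}|P(z)|\to\infty$, regardless of the order.
\end{abstract}

\section{Introduction}
This paper concerns the amount of communication that is needed for stabilization when the plant model is inexact. For a known linear plant, the minimum data rate is the logarithm of the product of the moduli of the unstable poles \cite{Wong1999,Tatikonda2004,Nair2004}. We call the excess over this value the price of uncertainty.

Sufficient rates for uncertain plants were given in \cite{Phat2004,Martins2006}. The closest work to ours is that of Okano and Ishii \cite{Okano2014}, who treated autoregressive plants with interval coefficients. Suppose that the last coefficient has nominal modulus $a$ and radius $\epsilon_n>0$, with $a-\epsilon_n>1$. For a structured class of encoders and controllers, they obtained the necessary rate
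\begin{align}
 \Rnec=\log_2\frac{2\ln(1-\epsilon_n)}{\ln\{(a-\epsilon_n)/(a+\epsilon_n)\}}.\label{Rnec}
\end{align}
For scalar plants it is attained, up to rounding, by a quantizer that is finest at the ends of its range. They gave the same bound for the average rate when the alphabet size follows a schedule. The bound diverges as $\epsilon_n\to1$, and so does its extension to lossy channels and uncertain actuators \cite{Okano2015}.

In other related work, moment stabilization of scalar plants with random gains is studied in \cite{Kostina2016,Kostina2018}. An entropy for set invariance of uncertain systems is developed in \cite{Tomar2017}. There the alphabet may depend on the history, but all symbols available at a given step still have the same cost. Variable-length codes are well established for known plants with stochastic noise, where they come within a constant of information-theoretic lower bounds \cite{Silva2016}.

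The divergence of \eqref{Rnec} comes from the many narrow cells near the ends of the quantizer range. A trajectory, however, cannot move freely among these cells for long. Once the output falls inward, a good controller lets it return only slowly. This suggests a question: if each message is charged its own length, is the price of uncertainty still unbounded, in the worst case over all parameter sequences? We show that it is bounded, and we evaluate it using two ideas.

The first is to measure sets of states by a power-law density in place of the Lebesgue measure. For every power, the parameters can be chosen so that this measure expands by an explicit factor, whatever the input is. This gives a lower bound for plants of any order that involves the radii of all coefficients. For scalar plants the bound is exact. It is achieved by switching among logarithmic quantizers \cite{Elia2001} and two auxiliary ones, so the resolution is distributed in the opposite way to \cite{Okano2014}. A different weighted covering, with density $1/|x|$ at the initial time only, was recently used for $H_\infty$ control of known plants \cite{Malik2026}.

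The second idea is to count input sequences over a long horizon by means of the minors of one banded matrix. This determines the rate of every stabilizable plant in the class to within six bits. The error does not depend on the order, the coefficients, or the distance to the limit of stabilizability. The result also shows that the product of the poles can underestimate the rate by an amount proportional to the order.

Section~\ref{sec,problem} formulates the problem. Section~\ref{sec,exact} states the explicit bound and its exactness for scalar plants, and the proofs occupy Sections~\ref{sec,expansion} and~\ref{sec,quantizer}. Sections~\ref{sec,nec} and~\ref{sec,suf} give a necessary rate and a sufficient rate for general plants. Section~\ref{sec,tight} compares them, and Section~\ref{sec,conclusion} concludes. Throughout, $\log$ has base $2$ and $x^+:=\max\{x,0\}$.

\section{Problem Formulation}\label{sec,problem}
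The plant is
\begin{align}
 y_k=\sum_{i=1}^na_{i,k}\,y_{k-i}+u_{k-1},\qquad
 a_{i,k}\in\mathcal{A}_i:=[a_i^*-\epsilon_i,\,a_i^*+\epsilon_i],\qquad k\geq1.\label{plant}
\end{align}
The initial values satisfy $|y_k|\leq Y_k$ for $1-n\leq k\leq0$, with known $Y_k>0$. The coefficients may vary arbitrarily in time, as they do in \cite{Okano2015} and in the prediction sets of \cite{Okano2014}. Equivalently, a trajectory is admissible if and only if
\begin{align}
 v_k:=y_k-\sum_{i=1}^na_i^*y_{k-i}-u_{k-1}
 \quad\text{satisfies}\quad
 |v_k|\leq\sum_{i=1}^n\epsilon_i|y_{k-i}|.\label{adm}
\end{align}

At time $k\geq0$, the encoder sends a symbol $s_k$, which is an arbitrary function of $y_{1-n},\dots,y_k$. The input $u_k$ is an arbitrary function of $s_0,\dots,s_k$. Such a scheme is \emph{stabilizing} if $y_k\to0$ uniformly over the initial values and the parameter sequences. Let $M_T$ be the number of strings $(s_0,\dots,s_{T-1})$ that can occur in closed loop. The \emph{rate} of the scheme is
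\begin{align}
 \limsup_{T\to\infty}\frac1T\log M_T,\label{rate}
\end{align}
and the \emph{minimum data rate} $R^*$ is its infimum over all stabilizing schemes. This way of counting follows the definition of invariance entropy \cite{Colonius2009}.

If the alphabet sizes $N_k$ are prescribed, then $M_T\leq\prod_{k<T}N_k$. Hence our lower bounds also apply to fixed and scheduled rates. Note also that a stabilizing scheme of finite rate has a bound $B$ with $|y_k|\leq B$ for all times and trajectories, since only finitely many inputs can occur up to any given time.

Put $\epsilon:=\sum_i\epsilon_i$. If $\epsilon\geq1$, then an extreme choice of $v_k$ gives $|y_k|\geq\min_i|y_{k-i}|$, so stabilization is impossible. The case $\epsilon=0$ is classical. We therefore assume throughout that
\[
 0<\epsilon<1,
\]
and we write $\pi_i:=\epsilon_i/\epsilon$.

The following standard argument relates \eqref{rate} to transmitted bits. A \emph{binary implementation} encodes each $s_k$, without delay, by a prefix-free code that may depend on $s_0,\dots,s_{k-1}$.

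\begin{lem}\label{lem,code}
Suppose that every $M_T$ is finite. In any binary implementation, the first $T$ codewords have total length at least $\log M_T$ on some trajectory. There is an implementation in which this length is at most $\log M_T+2\log(T+1)+T$ for every $T$ and every trajectory.
\end{lem}

\begin{proof}
The first claim is Kraft's inequality. For the second, let $M_T(\omega)$ be the number of possible strings of length $T$ that begin with $\omega$, and set
\[
 W(\omega):=\sum_{T\geq\max\{1,|\omega|\}}\frac{M_T(\omega)}{T(T+1)M_T}.
\]
Then $W(\emptyset)=1$ and $\sum_sW(\omega s)\leq W(\omega)$. Thus, after $\omega$, there is a prefix-free code with lengths $\lceil\log(W(\omega)/W(\omega s))\rceil$. The logarithms telescope, and $W(\omega)\geq1/(T(T+1)M_T)$ when $|\omega|=T$.
\end{proof}

The infimum of the worst-case average codeword length therefore lies in $[R^*,R^*+1]$.

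\section{Minimum Data Rate: An Explicit Bound}\label{sec,exact}
In this section, we give the counterpart of \eqref{Rnec} for the rate \eqref{rate}. The next assumption is used in Sections~\ref{sec,exact}--\ref{sec,quantizer}.

\begin{assum}\label{asm}
The product of the nominal poles satisfies $a:=|a_n^*|\geq1$.
\end{assum}

Let $b:=a+\epsilon_n$ and $c:=a-\epsilon_n>0$, and define
\begin{align}
 \Theta(t):=\frac{b^t-c^t}{b-c},\qquad
 \Rvar:=\sup_{t>1}\frac{\log(\epsilon\,\Theta(t))}{t-1}.\label{Rvar}
\end{align}
If $\epsilon_n=0$, we take $\Theta(t):=ta^{t-1}$. By the mean value theorem,
\begin{align}
 tc^{t-1}\leq\Theta(t)\leq tb^{t-1}.\label{mvt}
\end{align}

\begin{thm}\label{th,var}
Under Assumption~\ref{asm}, a plant of any order satisfies $R^*\geq\Rvar$.
\end{thm}

The bound is exact for scalar plants. More generally, it is exact for the class in which the conditions of \cite{Okano2014} are tight, namely
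\begin{align}
 a_1^*=\dots=a_{n-1}^*=0,\qquad\epsilon_1=\dots=\epsilon_{n-1}=0.\label{scalar}
\end{align}

\begin{thm}\label{th,exact}
Under Assumption~\ref{asm} and \eqref{scalar},
\begin{align}
 R^*=\Rvar=\sup_{t>1}\frac{1}{t-1}\log\frac{(a+\epsilon)^t-(a-\epsilon)^t}{2}.\label{exact}
\end{align}
Every larger rate can be achieved with exponential convergence.
\end{thm}

\begin{cor}\label{cor,scalar}
Under the hypotheses of Theorem~\ref{th,exact}, the following hold.
\begin{itemize}
\item[(i)] We have $\log(a+\epsilon)\leq R^*\leq\log(a+\epsilon)+\epsilon\log e$. The first inequality is an equality if and only if $a+\epsilon\leq2$.
\item[(ii)] As $\epsilon\uparrow1$, the rate $R^*$ increases to $\frac12\int_{a-1}^{a+1}\log(ex)\,dx$, which is less than $\log a+\log e$.
\end{itemize}
\end{cor}

\begin{proof}
(i) The expression under the supremum in \eqref{exact} equals
\[
 \log b+\frac{1}{t-1}\log\Big\{\frac b2\big(1-(c/b)^t\big)\Big\}.
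\]
It tends to $\log b$ as $t\to\infty$, and it exceeds $\log b$ for some $t$ exactly when $b>2$. The upper bound follows from \eqref{mvt} and $\ln(\epsilon t)\leq\epsilon t-1\leq\epsilon(t-1)$.

(ii) The expression is continuous and increasing in $\epsilon$. Hence the limit is $\sup_{t>1}f(t)/(t-1)$, where $f(t):=\log\{((a+1)^t-(a-1)^t)/2\}$. The function $f$ is concave, because $\log(1-r^t)$ is concave in $t$ for $0\leq r<1$. Since $f(1)=0$, the supremum is $f'(1)$, which is the stated integral. The last inequality follows from the strict concavity of the logarithm.
\end{proof}

\begin{exmp}
Take $n=1$ and $a=3$. For $\epsilon=0.5$, we have $R^*\approx1.94$ and $\Rnec\approx2.04$. For $\epsilon=0.999$, we have $\Rnec\approx4.32$, whereas $R^*<3$. As $\epsilon\uparrow1$, $\Rnec$ diverges and $R^*$ tends to exactly $3$ bits.
\end{exmp}

We prove Theorem~\ref{th,var} in the next section by constructing expanding parameter sequences. The matching quantizers are given in Section~\ref{sec,quantizer}. In both sections, $p:=t/(t-1)$ is the exponent conjugate to $t$, so that $p-1=1/(t-1)$.

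\section{Lower Bound on the Expansion Rate}\label{sec,expansion}
We regard the new output as a function of the oldest one, with the other outputs and the input held fixed. The lemma below selects an admissible function that expands a weighted length.

\begin{lem}\label{lem,select}
Let $t>1$, $g\in\R$ and $d_*\geq0$, and put $d(y):=d_*+\epsilon_n|y|$. There is a function $F:\R\to\R$, jointly Borel in $(y,g,d_*)$, such that $|F(y)-a_n^*y-g|\leq d(y)$ and
\begin{align}
 \int_E|z|^{p-1}dz\geq\Theta(t)^{p-1}\int_{F^{-1}(E)}d(y)^{p-1}dy\label{expand}
\end{align}
for every Borel set $E\subset\R$.
\end{lem}

\begin{proof}
Since $d$ is even, we may assume that $a_n^*=a$. Define
\[
 F_\pm(y):=ay+g\pm d(y),\qquad
 \phi(z):=\int_0^z|s|^{p-1}ds,\qquad
 \psi(y):=\Theta(t)^{p-1}\int_0^yd(s)^{p-1}ds.
\]
We first show that
\begin{align}
 \phi(F_+(y'))-\phi(F_-(y))\geq\psi(y')-\psi(y)\qquad\text{for }y\leq y'.\label{twopoint}
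\end{align}
By continuity in $\epsilon_n$, it suffices to treat $\epsilon_n>0$. Let $d_0$ be the minimum of $d$ on $[y,y']$, and let $d_1:=d_0+\epsilon_n(y'-y)$. Whether or not the interval contains $0$, we have $d(y)+d(y')=d_0+d_1$ and
\[
 \int_y^{y'}d(s)^{p-1}ds\leq\int_0^{y'-y}(d_0+\epsilon_ns)^{p-1}ds=\frac{d_1^p-d_0^p}{p\,\epsilon_n}.
\]
In particular, $F_+(y')-F_-(y)=(bd_1-cd_0)/\epsilon_n$. H\"older's inequality in $\R^2$ gives
\[
 c\,d_0+(b^t-c^t)^{1/t}(d_1^p-d_0^p)^{1/p}\leq b\,d_1.
\]
Among intervals of a given length, the increment of $\phi$ is smallest on the centered one. The left side of \eqref{twopoint} is therefore at least
\[
 \frac2p\Big(\frac{bd_1-cd_0}{2\epsilon_n}\Big)^p
 \geq\Big(\frac{b^t-c^t}{2\epsilon_n}\Big)^{p-1}\frac{d_1^p-d_0^p}{p\,\epsilon_n}
 \geq\psi(y')-\psi(y).
\]

Now define $F$ by
\[
 \phi(F(y')):=\psi(y')+\sup_{y\leq y'}\{\phi(F_-(y))-\psi(y)\}.
\]
Taking $y=y'$ gives $F\geq F_-$, and \eqref{twopoint} gives $F\leq F_+$. The supremum may be restricted to rational $y'-y$, so $F$ is jointly Borel. Both $\psi$ and $\phi\circ F-\psi$ are nondecreasing. This proves \eqref{expand} for intervals $E$, hence for open sets, and hence for Borel sets by outer regularity.
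\end{proof}

\begin{proof}[Proof of Theorem~\ref{th,var}]
Fix $t>1$. Write the state as $x=(x_1,\dots,x_n)=(y_{k-1},\dots,y_{k-n})$. Given the input $u=u_{k-1}$, apply Lemma~\ref{lem,select} with
\[
 g=u+\sum_{i<n}a_i^*x_i,\qquad d_*=\sum_{i<n}\epsilon_i|x_i|.
\]
By \eqref{adm}, the transition $\Psi_u(x):=(F(x_n),x_1,\dots,x_{n-1})$ is admissible.

Let $\tau_i:=\sum_{j\geq i}\pi_j$, so that $\tau_1=1$ and $\tau_{n+1}=0$. Let $\nu$ be the measure on $\R^n$ with density $\prod_i|x_i|^{(p-1)\tau_i}$. For a Borel set $E\subset\R^n$, Fubini's theorem and \eqref{expand} give
\[
 \nu(E)\geq\Theta(t)^{p-1}\int_{\Psi_u^{-1}(E)}
 \Big(\sum_i\epsilon_i|x_i|\Big)^{p-1}\prod_i|x_i|^{(p-1)\tau_{i+1}}\,dx.
\]
By the inequality of arithmetic and geometric means, $\sum_i\epsilon_i|x_i|\geq\epsilon\prod_i|x_i|^{\pi_i}$. Since $\pi_i+\tau_{i+1}=\tau_i$, we obtain
\begin{align}
 \nu(E)\geq Z\,\nu(\Psi_u^{-1}(E)),\qquad Z:=(\epsilon\,\Theta(t))^{1/(t-1)}.\label{Z}
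\end{align}

Take a stabilizing scheme of finite rate, with bound $B$, and let the plant follow the transitions $\Psi_u$. Every initial state belongs to a set
\[
 (\Psi_{u_{T-1}}\circ\dots\circ\Psi_{u_0})^{-1}\big([-B,B]^n\big)
\]
for one of at most $M_T$ input sequences. By \eqref{Z}, each such set has $\nu$-measure at most $Z^{-T}\nu([-B,B]^n)$. The initial box has positive $\nu$-measure, so the rate is at least $\log Z$. It remains to take the supremum over $t$.
\end{proof}

\section{Optimal Quantizers}\label{sec,quantizer}
Let $n=1$. By a quantizer we mean a finite partition of $[-1,1]$ into nondegenerate intervals $\mathcal{C}_j$. Following \cite{Okano2014}, we assign to each cell an expansion rate $w_j$, which here is half the length of $\mathcal{A}_1\mathcal{C}_j$. Suppose that both ends of the channel know a bound $|y_k|\leq\sigma_k$. The encoder sends the index $j$ of the cell containing $y_k/\sigma_k$, and the input is minus the midpoint of $\sigma_k\mathcal{A}_1\mathcal{C}_j$. Then
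\[
 |y_{k+1}|\leq\sigma_{k+1}:=w_j\sigma_k.
\]
For a fixed alphabet, one minimizes $\max_jw_j$. For the rate \eqref{rate}, the relevant quantities are the power sums of the $w_j$.

\begin{lem}\label{lem,quant}
Let $R>\Rvar$. There are $\rho\in(0,1)$, $p_0>0$, and quantizers $Q_p$, $p\geq0$, taken from a finite family, such that the expansion rates of $Q_p$ satisfy
\begin{align}
 \sum_j(w_j/\rho)^p\leq2^R.\label{powersum}
\end{align}
For $p\geq p_0$, they also satisfy $\max_jw_j<\rho$.
\end{lem}

\begin{proof}
We first find, for each $p\geq0$, a quantizer with $\sum_jw_j^p<2^R$.

(i) If $p\leq1$, use a single cell. Its expansion rate is $b$, and $1\leq b^p\leq b\leq2^{\Rvar}$.

(ii) If $p>1$, put $q:=(c/b)^{t-1}$. Use the logarithmic quantizer with cells $\pm(q^{l+1},q^l]$, $0\leq l<L$, and $[-q^L,q^L]$. The expansion rates are $(b-cq)q^l/2$ and $bq^L$. Since $q^p=cq/b=(c/b)^t$,
\[
 \lim_{L\to\infty}\sum_jw_j^p=\frac{2^{1-p}(b-cq)^p}{1-q^p}
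 =\Big(\frac{b^t-c^t}{2}\Big)^{1/(t-1)}\leq2^{\Rvar}.
\]
Thus a finite $L$ suffices.

Since $\epsilon<1$, a sufficiently fine uniform quantizer has $\max_jw_j<1$. Choose $p_0$ such that it satisfies $\sum_jw_j^{p_0}<1$, and use it for all $p\geq p_0$. By continuity and compactness, finitely many quantizers from (i) and (ii) serve all $p\in[0,p_0]$ with a uniform margin. All the strict inequalities persist when $w_j$ is replaced by $w_j/\rho$ with $\rho$ close to $1$.
\end{proof}

We now let the exponent $p$ rise when $\sigma_k$ lags behind the desired decay. This use of a potential to meet two objectives at once is in the spirit of Blackwell's approachability \cite{Blackwell1956}.

\begin{proof}[Proof of Theorem~\ref{th,exact}]
By Theorem~\ref{th,var}, only achievability remains. Let $n=1$ and $R>\Rvar$, and take the family from Lemma~\ref{lem,quant}. Let $D$ bound $|\ln(w_j/\rho)|$ over this family. Fix $\gamma>0$, and put
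\[
 \sigma_0:=Y_0,\qquad x_k:=\ln\frac{\sigma_k}{\sigma_0\rho^k}.
\]
At time $k$, use $Q_p$ with $p=\gamma x_k^+$. The value $x_k$ decreases whenever $x_k\geq p_0/\gamma$. Hence $x_k\leq p_0/\gamma+D$ for all $k$, which gives uniform exponential convergence.

To count the strings, let $V(x):=\exp(\gamma(x^+)^2/2)\geq1$. From $(x+s)^+\leq|x^++s|$ and \eqref{powersum}, we get
\[
 \sum_jV\big(x+\ln(w_j/\rho)\big)
 \leq V(x)\,e^{\gamma D^2/2}\sum_j(w_j/\rho)^{\gamma x^+}
 \leq2^Re^{\gamma D^2/2}V(x).
\]
The value $x_T$ is determined by the string $\omega$ of the first $T$ symbols. Therefore
\[
 M_T\leq\sum_\omega V(x_T(\omega))\leq\big(2^Re^{\gamma D^2/2}\big)^T.
\]
Since $D$ does not depend on $\gamma$, the resulting bound on the rate can be made arbitrarily close to $R$.

For $n>1$, a plant satisfying \eqref{scalar} consists of $n$ interleaved scalar plants, each of which receives every $n$th symbol. Applying the above scheme to each of them gives the same rate.
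\end{proof}

\section{Minimum Data Rate: General Order Case}\label{sec,nec}
The bound $\Rvar$ depends on the nominal plant only through the product of its poles. We now drop Assumption~\ref{asm} and use the whole characteristic polynomial. Define
\begin{align}
 P(z):=z^n-\sum_{i=1}^na_i^*z^{n-i},\qquad
 H(\eta):=\frac{1}{4\pi}\int_{-\pi}^{\pi}\log\big(|P(e^{\mathrm{i}\theta})|^2+\eta^2\big)\,d\theta.\label{H}
\end{align}
For a monic polynomial $Q$ with roots $\lambda_i$, Jensen's formula reads
\[
 m(Q):=\sum_i(\log|\lambda_i|)^+=\frac1{2\pi}\int_{-\pi}^{\pi}\log|Q(e^{\mathrm{i}\theta})|\,d\theta.
\]
Thus $H(0)=m(P)$ is the classical rate of the nominal plant. We will also use the evident inequality
\begin{align}
 H(\eta')\leq H(\eta)+\log(\eta'/\eta)\qquad\text{for }0<\eta\leq\eta'.\label{Hscale}
\end{align}

\begin{thm}\label{th,nec}
Every plant \eqref{plant} with $0<\epsilon<1$ satisfies $R^*\geq H(\epsilon)-6$.
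\end{thm}

\begin{exmp}
Let $P(z)=(z-2^{1/n})^n$ and $\epsilon=\epsilon_n=1/2$. All nominal poles are unstable, their product is $2$, and $\Rnec\approx1.44$ for every $n$. On the unit circle, $|P(z)|\geq|z-1|^n$, and the mean of $(\log|z-1|)^+$ is $0.466\ldots$. Hence $R^*\geq0.46n-7$.
\end{exmp}

We first examine what constant parameters can force. Let $\Rc$ be the maximum of $m(Q)$ over $Q(z)=z^n-\sum_ia_iz^{n-i}$ with $a_i\in\mathcal{A}_i$, and let $\delta:=(\sum_i\epsilon_i^2)^{1/2}$.

\begin{lem}\label{lem,const}
For every stabilizing scheme of finite rate, $\inf_TM_T2^{-T\Rc}>0$. Moreover,
\begin{align}
 H(\delta)-\tfrac72\leq\Rc\leq H(\delta)+\tfrac12.\label{Rc}
\end{align}
\end{lem}

\begin{proof}
The first claim is the classical volume argument \cite{Tatikonda2004,Nair2004}. Fix maximizing parameters, with companion matrix $A$, and take initial states in a small ball of the unstable subspace of $A$. If two of them, $x$ and $x'$, produce the same string of length $T$, then $\|A^T(x-x')\|_\infty\leq2B$. Each string therefore serves a set of outer volume $O(2^{-T\Rc})$ in that subspace.

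Write $Q=P-\Delta$. The mean of $|\Delta|^2$ on the unit circle is at most $\delta^2$, and $|Q|^2\leq(|P|^2+\delta^2)(1+|\Delta|^2/\delta^2)$. Concavity of the logarithm gives the upper bound in \eqref{Rc}.

For the lower bound, take $\Delta=\Delta_0\cos\varphi$ with $\Delta_0(z):=\sum_i\epsilon_i\xi_iz^{n-i}$. Here the $\xi_i\in[-1,1]$ and $\varphi\in[0,2\pi]$ are independent and uniform. Fix $z$ with $|z|=1$. For $\zeta=e^{\mathrm{i}\varphi}$, the modulus $|Q(z)|$ equals that of the quadratic $\frac12\Delta_0(z)(\zeta^2+1)-P(z)\zeta$. By Jensen's formula, the geometric mean of a quadratic on the circle is at least the modulus of its leading coefficient, and at least half that of its middle coefficient. Hence
\[
 \E_\varphi\log|Q(z)|\geq\log\max\{|P(z)|,|\Delta_0(z)|\}-1.
\]
Either the real or the imaginary part of $\Delta_0(z)$ has the form $\sum_i\alpha_i\xi_i$ with $\sum_i\alpha_i^2\geq\delta^2/2$. By Ball's theorem \cite{Ball1986}, every hyperplane section of a unit cube has volume at most $\sqrt2$. This part therefore has density at most $1/\delta$. Comparison with the uniform distribution on $[-\delta/2,\delta/2]$ yields $\E\log|\Delta_0(z)|\geq\log(\delta/(2e))$. Consequently,
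\[
 \E\log|Q(z)|\geq\log\max\Big\{|P(z)|,\frac{\delta}{2e}\Big\}-1
 \geq\frac12\log\frac{|P(z)|^2+\delta^2}{1+4e^2}-1.
\]
Averaging over $z$ and using $1+4e^2<32$ completes the proof.
\end{proof}

Constant parameters thus exploit only the Euclidean norm $\delta$ of the radii. To reach their sum $\epsilon$, we use the uncertainty as a source of fresh noise. The difficulty is that the amplitude of this noise depends on the trajectory, which the controller can influence.

\begin{proof}[Proof of Theorem~\ref{th,nec}]
If $\max_i\pi_i>1/2$, then $\delta>\epsilon/2$, and the claim follows from Lemma~\ref{lem,const} and \eqref{Hscale}. We may therefore assume that all $\pi_i\leq1/2$.

Divide a circle of length $1$ into half-open arcs of lengths $\pi_i$. Let $I<I'$ be the indices of the arcs that contain a uniformly random point and its antipode. These indices are distinct, and
\begin{align}
 \sum_i\pi_iz_i=\tfrac12\E(z_I+z_{I'})\qquad\text{for all }z\in\R^n.\label{pair}
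\end{align}
Take a stabilizing scheme of finite rate. By a change of units, assume that all $Y_k\geq1$, so that its bound satisfies $B\geq1$. Let $T>n$ and $N:=T+n$. Below, $C_1,C_2,C_3$ are positive constants that depend only on $B$ and the plant.

\emph{Step 1: A volume bound.}
Index $\R^N$ cyclically by $k=1-n,\dots,T$. Let $\Gamma$ be the circulant matrix with $(\Gamma y)_k=y_k-\sum_ia_i^*y_{k-i}$, and let $K$ be the $2N\times N$ matrix obtained by stacking $\epsilon I_N$ on $\Gamma$. By the Cauchy--Binet formula, the squares of the maximal minors of $K$ sum to $\det(\epsilon^2I_N+\Gamma^\top\Gamma)$. There are at most $4^N$ such minors, so one of them has modulus
\begin{align}
 D_N\geq2^{-N}\prod_{z^N=1}\big(|P(z)|^2+\epsilon^2\big)^{1/2}=2^{N(H(\epsilon)-1+o(1))}.\label{DN}
\end{align}
Suppose that this minor uses $\beta N$ rows of $\epsilon I_N$ and $(1-\beta)N$ rows of $\Gamma$. We will prove that $M_T\geq24^{-T}D_N$ up to a factor independent of $T$. This suffices, because $1+\log24<6$.

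If $\beta=0$, then $D_N=\prod_i|\lambda_i^N-1|\leq2^{n+Nm(P)}$, where $\lambda_i$ are the roots of $P$. The desired inequality then follows from Lemma~\ref{lem,const}. Assume from now on that $0<\beta\leq1$.

For positive $r_k,r_k'$ and real $g_k$, we have
\begin{align}
 \vol\{y:|\epsilon y_k|\leq r_k,\ |(\Gamma y)_k-g_k|\leq r_k'\text{ for all }k\}
 \leq\frac{2^N}{D_N}\prod_kr_k^\beta(r_k')^{1-\beta}.\label{polytope}
\end{align}
Indeed, the $N$ constraints of the chosen minor define a parallelepiped containing this set. Its volume is $2^N/D_N$ times the product of their radii. Shifting the rows cyclically in both blocks preserves the modulus of the minor. The geometric mean of the resulting $N$ bounds is \eqref{polytope}.

\emph{Step 2: A family of trajectories.}
For $y_k\neq0$, define the level $\ell_k\in\Z$ by $2^{(\ell_k-1)/\beta}\leq|y_k|<2^{\ell_k/\beta}$. Put $\ell_k:=-\infty$ if $y_k=0$. Take the initial vector $x$ in $[1/2,1)^n$, so that $\ell_k=0$ for $k\leq0$. For $\xi\in[-1,1]^T$, let
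\[
 v_k:=\xi_kd_k,\qquad d_k:=\sum_i\epsilon_i2^{(\ell_{k-i}-1)/\beta}.
\]
This choice satisfies \eqref{adm}.

For a fixed input sequence $u$, let $\Xi_u$ be the Borel set of pairs $(x,\xi)$ whose response to $u$ stays in $[-B,B]$ up to time $T$. At most $M_T$ of these sets cover the box of all pairs, which has volume $2^{T-n}$. For almost every point of $\Xi_u$, all levels are finite, and they are at most $\bar\ell:=\lceil1+\log B\rceil$.

Fix $\ell=(\ell_1,\dots,\ell_T)$, and let $\Xi_{u,\ell}$ be the part of $\Xi_u$ with these levels. On this part, the map $(x,\xi)\mapsto y\in\R^N$ is affine with determinant $\prod_{k=1}^Td_k$. For $k\geq1$, its image satisfies $|\epsilon y_k|\leq\epsilon2^{\ell_k/\beta}$ and $|(\Gamma y)_k-u_{k-1}|\leq d_k$. For $k\leq0$, both $|\epsilon y_k|$ and $|(\Gamma y)_k|$ are at most $B(1+\sum_i|a_i^*|)$. Hence \eqref{polytope} gives
\[
 \vol\Xi_{u,\ell}\leq C_1\frac{2^T}{D_N}\prod_{k=1}^T2^{\ell_k}\Big(\frac{\epsilon}{d_k}\Big)^\beta.
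\]
By \eqref{pair} and convexity of the exponential,
\[
 d_k\geq\frac\epsilon2\,2^{(\E\max\{\ell_{k-I},\ell_{k-I'}\}-1)/\beta}.
\]
Using $\beta\leq1$ and convexity once more, we obtain
\begin{align}
 \vol\Xi_{u,\ell}\leq C_1\frac{8^T}{D_N}\,\E\,2^{S_{I,I'}(\ell)},\qquad
 S_{i,j}(\ell):=\sum_{k=1}^T\big(\ell_k-\max\{\ell_{k-i},\ell_{k-j}\}\big).\label{pattern}
\end{align}

\emph{Step 3: Summation over the levels.}
Fix $i<j$. The identity $\max\{s,s'\}=(s+s'+|s-s'|)/2$ and $\ell_k=0$ for $k\leq0$ give
\[
 S_{i,j}(\ell)=\sum_{k=T-i+1}^T\ell_k+\frac12\sum_{k=T-j+1}^{T-i}\ell_k
 -\frac12\sum_{k=1}^{T-i}|\ell_k-\ell_{k-(j-i)}|.
\]
We sum $2^{S_{i,j}(\ell)}$ over all $\ell$ with entries at most $\bar\ell$. Each of the last $i$ levels contributes a factor $2^{\bar\ell+1}$. The middle term is at most $n\bar\ell$. The differences in the third term determine $\ell_1,\dots,\ell_{T-i}$, and $\sum_{s\in\Z}2^{-|s|/2}=3+2\sqrt2<6$. The sum is therefore at most $C_26^T$.

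By \eqref{pattern}, $\vol\Xi_u\leq C_348^T/D_N$. The covering in Step~2 now yields $M_T\geq2^{-n}C_3^{-1}24^{-T}D_N$, as required.
\end{proof}

\section{Stabilizing Controller: General Order Case}\label{sec,suf}
For general plants we use a simple control law. Fix $\rho\in(0,1)$ and offsets $\theta_k\in[0,2)$, known at both ends of the channel. The encoder selects
\begin{align}
 u_{k-1}:=\text{a point of }\rho^k(\theta_k+2\Z)\text{ nearest to }-\sum_{i=1}^na_i^*y_{k-i}\label{law}
\end{align}
and sends its index. The offsets play the role of the dither in entropy-coded quantization \cite{Ziv1985,Silva2016}. Here, however, one deterministic sequence of offsets will serve all trajectories.

\begin{thm}\label{th,suf}
For every plant \eqref{plant} with $0<\epsilon<1$ and all $\eta,h>0$,
\begin{align}
 R^*&\leq H(\eta)+\log\frac{1+\epsilon/\eta}{1-\epsilon},\label{suf1}\\
 R^*&\leq H(\eta)+\log e+\log(1+2h)+\log\Big(1+\frac{2+h}{h\eta}\Big).\label{suf2}
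\end{align}
Every rate above either bound can be achieved with exponential convergence.
\end{thm}

Observe that \eqref{suf2} does not involve $\epsilon$. The reason is that \eqref{law} lets the normalized magnitude of the output rise by at most one unit per step, relative to a weighted mean of its past. The magnitude is nonnegative, so its falls are also of bounded size on average.

Let $N:=T+n$, and let $\Gamma_0$ be the $T\times N$ matrix with $(\Gamma_0y)_k=y_k-\sum_ia_i^*y_{k-i}$ for $1\leq k\leq T$. We need the volume of the set
\[
 \mathcal{Z}_T(\alpha,\alpha'):=\Gamma_0[-\alpha,\alpha]^N+[-\alpha',\alpha']^T.
\]

\begin{lem}\label{lem,zono}
For all $\alpha,\alpha',\eta>0$,
\[
 \limsup_{T\to\infty}\frac1T\log\big(2^{-T}\vol\mathcal{Z}_T(\alpha,\alpha')\big)\leq H(\eta)+\log(\alpha+\alpha'/\eta).
\]
\end{lem}

\begin{proof}
For a $T\times L$ matrix $A$, the volume of $A[-1,1]^L$ is $2^T$ times the sum of the moduli of the maximal minors of $A$ \cite{Shephard1974}. Put $\kappa:=\alpha'/(\alpha\eta)$. A minor of $[\alpha\Gamma_0\ \ \alpha'I_T]$ with $j$ columns from the second block is $\alpha^T\kappa^j$ times the corresponding minor of $[\Gamma_0\ \ \eta I_T]$. The Cauchy--Schwarz inequality and the Cauchy--Binet formula give
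\[
 2^{-T}\vol\mathcal{Z}_T(\alpha,\alpha')\leq\alpha^T
 \Big\{\sum_j\binom Tj\binom N{n+j}\kappa^{2j}\Big\}^{1/2}
 \det(\Gamma_0\Gamma_0^\top+\eta^2I_T)^{1/2}.
\]
The sum in braces is at most $\kappa^{-n}(1+\kappa)^{T+N}$. The last matrix is Toeplitz, with the positive continuous symbol $|P|^2+\eta^2$. By Szeg\H{o}'s limit theorem \cite{Grenander1958}, $T^{-1}$ times its log-determinant tends to the mean of the logarithm of the symbol, which is $2H(\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th,suf}]
The variables $\rho^{-k}y_k$ and $\rho^{-k}u_{k-1}$ obey \eqref{plant} with $a_i^*$ and $\epsilon_i$ replaced by $\rho^{-i}a_i^*$ and $\rho^{-i}\epsilon_i$. The condition $\epsilon<1$ is open, and both bounds are continuous in these data. It therefore suffices to take $\rho=1$ and to prove boundedness at the stated rates. Applying this to the modified plant, with $\rho$ close to $1$, gives the theorem.

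Choose units such that all $Y_k\leq1$. Under \eqref{law}, every trajectory satisfies
\begin{align}
 |y_k|\leq1\quad(k\leq0),\qquad
 |y_k-v_k|\leq1,\quad|v_k|\leq\sum_i\epsilon_i|y_{k-i}|\quad(1\leq k\leq T).\label{tube}
\end{align}
By induction, these inequalities imply
\begin{align}
 |y_k|\leq\frac1{1-\epsilon},\qquad|v_k|\leq\frac{\epsilon}{1-\epsilon}.\label{bounded}
\end{align}

Let $\mathcal{U}_T\subset\R^T$ be the compact set of vectors $\Gamma_0y-v$ with $(y,v)$ satisfying \eqref{tube}. It does not depend on the offsets. Every closed-loop input sequence lies in $\mathcal{U}_T\cap(\theta+2\Z^T)$. For independent uniform offsets, the expected size of this intersection is $V_T:=2^{-T}\vol\mathcal{U}_T$. By Markov's inequality and the Borel--Cantelli lemma, almost every sequence of offsets satisfies $M_T\leq T^2V_T$ for all large $T$. Fix such a sequence. It remains to estimate $V_T$.

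By \eqref{bounded}, $\mathcal{U}_T\subset\mathcal{Z}_T(1/(1-\epsilon),\epsilon/(1-\epsilon))$. Lemma~\ref{lem,zono} then gives \eqref{suf1}.

For \eqref{suf2}, put $j_k:=\lfloor|y_k|/h\rfloor$ and $\mu:=1+1/h$. Define
\[
 f_k:=\lfloor\mu\rfloor-j_k\quad(k\leq0),\qquad
 f_k:=\Big\lfloor\mu+\sum_i\epsilon_ij_{k-i}\Big\rfloor-j_k\quad(k\geq1).
\]
By \eqref{tube}, the $f_k$ are nonnegative integers, and they determine the $j_k$ recursively. Since $\epsilon<1$, their sum over $1-n\leq k\leq T$ is at most $\mu N$. The number of possible vectors $(j_k)$ is thus at most
\[
 \binom{\lfloor\mu N\rfloor+N}{N}\leq\{e(1+\mu)\}^N.
\]
Taking the signs of the $y_k$ into account, we see that $y$ lies in one of at most $\{2e(2+1/h)\}^N$ cubes of side $h$. If $\hat y$ is the center of that cube, then $|y_k-\hat y_k|\leq h/2$ and $|v_k-\hat y_k|\leq1+h/2$. Hence $\mathcal{U}_T$ is covered by the same number of translates of $\mathcal{Z}_T(h/2,1+h/2)$. By Lemma~\ref{lem,zono}, the rate is at most
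\[
 H(\eta)+\log\Big\{2e\Big(2+\frac1h\Big)\Big(\frac h2+\frac{2+h}{2\eta}\Big)\Big\},
\]
which is \eqref{suf2}.
\end{proof}

\section{Tightness of the Limitations}\label{sec,tight}
We now combine the bounds. They always differ by at most an absolute constant, and they meet in two limiting regimes. Let $G:=\min_{|z|=1}|P(z)|$.

\begin{cor}\label{cor,main}
For plants \eqref{plant} of any order with $0<\epsilon<1$, the following hold.
\begin{itemize}
\item[(i)] $|R^*-H(\epsilon)|\leq6$.
\item[(ii)] For fixed $P$, we have $R^*\to m(P)$ as $\epsilon\to0$.
\item[(iii)] If $G\geq1$, then $0\leq R^*-m(P)\leq\log e+8G^{-2/5}$.
\item[(iv)] Consider any sequence of plants whose nominal poles all lie outside the unit circle. If $G\to\infty$ and $\epsilon\to1$, then $R^*-m(P)\to\log e$.
\end{itemize}
\end{cor}

In (iv), the order may vary, and the uncertainty may be distributed among the coefficients in any way.

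\begin{proof}
(i) The lower bound is Theorem~\ref{th,nec}. For the upper bound, take $\eta=\epsilon$. If $\epsilon\leq1/2$, then \eqref{suf1} gives $R^*\leq H(\epsilon)+2$. Otherwise, \eqref{suf2} with $h=1$ gives $R^*\leq H(\epsilon)+\log(21e)<H(\epsilon)+6$.

(ii) Lemma~\ref{lem,const} gives $R^*\geq m(P)$. For the upper bound, use \eqref{suf1} with $\eta=\sqrt\epsilon$ and monotone convergence.

(iii) Note that $H(\eta)\leq m(P)+\frac12\log(1+\eta^2/G^2)$. Apply \eqref{suf2} with $h=G^{-2/5}$ and $\eta=G^{4/5}$. The three error terms sum to at most $(\frac12+2+3)G^{-2/5}\log e<8G^{-2/5}$.

(iv) Here $\log a=m(P)\geq\log G\to\infty$. For fixed $t>1$, Theorem~\ref{th,var} and \eqref{mvt} give
\[
 R^*-m(P)\geq\log\frac{a-1}{a}+\frac{\log(\epsilon t)}{t-1}\longrightarrow\frac{\log t}{t-1}.
\]
Let $t\downarrow1$ and combine the result with (iii).
\end{proof}

Finally, we compare $R^*$ with $\Rc$, the rate of the most demanding known constant plant in the family. For the scalar plants of Corollary~\ref{cor,scalar}, the difference is less than $\log e$. In general it grows logarithmically with the order.

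\begin{cor}\label{cor,const}
Every plant of order $n$ with $0<\epsilon<1$ satisfies $0\leq R^*-\Rc\leq\frac12\log n+10$. For even $n\to\infty$, there are plants with $\epsilon=1/2$ for which $R^*-\Rc\geq\frac12\log n-O(1)$.
\end{cor}

\begin{proof}
Lemma~\ref{lem,const} gives $R^*\geq\Rc$. Together with Corollary~\ref{cor,main}(i), it also gives
\[
 \big|(R^*-\Rc)-(H(\epsilon)-H(\delta))\big|\leq10.
\]
The upper bound follows from \eqref{Hscale} and $\epsilon\leq\sqrt n\,\delta$.

For the example, take $\epsilon_i=1/(2n)$, so that $\delta=1/(2\sqrt n)$, and put $\vartheta:=n^{-1/4}$. Let $P(z):=z^{n/2}Q(z+1/z)$, where $Q$ is the monic Chebyshev polynomial of degree $n/2$ for the interval $[-2,2\cos\vartheta]$. For $\vartheta\leq|\theta|\leq\pi$ and large $n$,
\[
 |P(e^{\mathrm{i}\theta})|\leq2\cos^n(\vartheta/2)\leq2e^{-\sqrt n/8}\leq\delta.
\]
Therefore $H(\epsilon)-H(\delta)\geq\frac12(1-\vartheta/\pi)\log(n/2)=\frac12\log n-O(1)$.
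\end{proof}

\section{Conclusion}\label{sec,conclusion}
With variable-length codewords, the worst-case average rate needed to stabilize an interval autoregressive plant stays bounded up to the limit of stabilizability. We have found this rate exactly for scalar plants whose nominal pole has modulus at least one, and to within six bits for all stabilizable plants in the class.

The exact rate at general order remains undetermined, and we have not optimized the constant six. Our results concern long-run averages and do not limit the length of individual codewords. The codes in Lemma~\ref{lem,code} and the offsets in \eqref{law} come from counting arguments, so efficient constructions are still to be found.

\end{document}
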